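# The modulus of continuity of the L₁-median at an arbitrary measure (l_q-norms, q ≥ 2). Application to the conditional L₁-median (mixing case)

Claude

*Autonomous unpublished manuscript*

**Abstract** Give $\mathbb R^d$ ($d\ge2$) the $l_q$-norm, and its probability measures the bounded-Lipschitz metric. For $2\le q<\infty$ and every probability measure $\mu$, we determine the modulus of continuity (truncated at 1) of the $L_1$-median at $\mu$, up to a factor depending on $q$ only. For these $q$, we deduce a complete description of the measures at which the median is Lipschitz, and the exact Hölder exponent $d/(d+1)$ when $\mu$ has a density bounded above and below near its median. For $1<q<\infty$, the best exponent valid at all measures not carried by a line is $1/\max(2,q)$. Thus the exponent $1/2$ stated by Cadre is optimal for $q=2$ and false for $q>2$. For $1<q<2$ and bounded, compactly supported densities that are bounded below near the median, we find a transition at $q=2d/(d+1)$. We apply these results to kernel estimation of the conditional $L_1$-median under geometric mixing.

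**AMS subject classification:** 62G07; 62G35; 60B10.
**Key words and phrases:** $L_1$-median, modulus of continuity, BL-metric, nonparametric estimation, mixing.

## 1 Introduction

### 1.1 The L₁-median. Earlier work and aims

The $L_1$-median comes from the Fermat–Weber problem of minimizing a sum of distances to given points. Let $\mathcal P_d$ be the set of probability measures on $\mathbb R^d$. For $\mu\in\mathcal P_d$, put
$$\varphi_\mu(\alpha)=\int(\|t-\alpha\|-\|t\|)\,\mu(dt),\qquad \mathcal M(\mu)=\operatorname{Argmin}\varphi_\mu .$$
The set $\mathcal M(\mu)$ of $L_1$-medians is never empty. If the norm is strictly convex and no line carries $\mu$, it consists of one point $m(\mu)$, and the median is weakly continuous at $\mu$ (Kemperman [6]). Qualitative stability results in metric spaces are given by Yang [12].

The closest work to ours is that of Cadre [2]. For the $l_q$-norms with $q\ge2$, and under a non-collinearity condition, Theorem 2.1 of [2] states that the median is Hölder of order $1/2$ for the bounded-Lipschitz (BL) metric $\pi$. The proof compares the growth of $\varphi_\mu$ with the size of $\varphi_\mu-\varphi_\nu$, a method also familiar in stochastic programming (Römisch and Schultz [9], Shapiro [11]). Quadratic growth has since been proved by Minsker and Strawn [8] for finite Euclidean samples and by Schötz [10] in Hadamard spaces. With the same method, such estimates again give the exponent $1/2$. We know of no earlier result that identifies the true modulus of continuity at a general measure.

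Our main result, Theorem 2.1, does so for all $q\ge2$, with no assumption on $\mu$ and with constants independent of the dimension. Growth alone does not determine the answer. A second term appears, which is the cost of transporting to the median the mass that lies closest to it. The upper bound uses a Lipschitz minorant of the integrand of $\varphi_\mu$, in the spirit of the duality for Wasserstein balls (Blanchet and Murthy [1]). The lower bound uses an explicit rearrangement of $\mu$.

We then find the best exponent valid at all measures not carried by a line, for $1<q<\infty$. This corrects [2] when $q>2$. For $1<q<2$ we also find the exact order at regular densities, but not at an arbitrary measure. Finally, we return to the estimation problem of [2]. For the Euclidean norm, we replace its stochastic term $(nh_n^p)^{-1/4}$ by $(nh_n^p)^{-1/2}$ times a logarithmic factor, under weaker assumptions. Pointwise asymptotic normality is known for independent data under stronger conditions; see Chaouch and Laïb [3] and their references.

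Notation is collected in Section 1.2, the results in Section 2 and the proofs in Section 3.

### 1.2 General notation

Throughout, $d\ge2$, $1<q<\infty$ and $\bar q=\max(2,q)$. We write $\|\cdot\|$ for the $l_q$-norm, $\|\cdot\|_*$ for its dual, $B(a,r)$ for closed balls and $(e_i)$ for the canonical basis. The gradient of the norm at $t\neq0$ is $J(t)$, where
$$J_i(t)=\operatorname{sgn}(t_i)\,(|t_i|/\|t\|)^{q-1},\qquad \|J(t)\|_*=1 .$$
The BL-norm of a function $f$ is $\operatorname{Lip}f+\sup|f|$, and $\pi(\mu,\nu)$ is the supremum of $|\int f\,d(\mu-\nu)|$ over functions of BL-norm at most 1. The sign $\asymp$ means that the ratio of the two sides lies between two positive constants.

Fix $\mu\in\mathcal P_d$ and $m\in\mathcal M(\mu)$. Dependence on $m$ is left implicit. The *modulus of continuity* at $\mu$ is
$$\omega_\mu(\varepsilon)=\sup\{\min(1,\|m'-m\|):\ \nu\in\mathcal P_d,\ \pi(\mu,\nu)\le\varepsilon,\ m'\in\mathcal M(\nu)\}.$$
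For $s,z\in\,]0,1]$ and $g\in[0,1]$, define
$$G_\mu(s)=\min_{\|a\|=s}\frac{\varphi_\mu(m+a)-\varphi_\mu(m)}{s},$$
$$R_\mu(z)=\min\big(1,\ \inf\{r\ge0:\mu(B(m,r))\ge z\}\big),\qquad V_\mu(g)=\int_0^gR_\mu(z)\,dz .$$
The function $G_\mu$ is non-decreasing with values in $[0,1]$, and $V_\mu$ is convex and non-decreasing. Finally, set
$$\Psi_\mu(s)=s\,G_\mu(s)+V_\mu\big(G_\mu(s)/4\big),\qquad \Psi_\mu^{-1}(\varepsilon)=\sup\{s\in\,]0,1]:\Psi_\mu(s)\le\varepsilon\}.$$

**Remark 1.1** The first term of $\Psi_\mu(s)$ is the cost of carrying a mass $G_\mu(s)$ over a distance $s$. The second is the cost, with distances truncated at 1, of bringing to $m$ the nearest mass $G_\mu(s)/4$. We have $\Psi_\mu(0+)=0$ by Lemma 3.2, so $\Psi_\mu^{-1}(\varepsilon)$ is well defined.

## 2 The results

### 2.1 Continuity properties of the L₁-median

**Theorem 2.1** *Let $q\ge2$. There is a constant $C$, depending on $q$ only, such that for all $d$, $\mu\in\mathcal P_d$, $m\in\mathcal M(\mu)$ and $\varepsilon>0$,*
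$$C^{-1}\,\Psi_\mu^{-1}(\varepsilon)\ \le\ \omega_\mu(\varepsilon)\ \le\ C\,\Psi_\mu^{-1}(\varepsilon).$$
*The left inequality also holds for $1<q<2$.*

**Corollary 2.1** *Let $q\ge2$. Then $\omega_\mu(\varepsilon)=O(\varepsilon)$ if one of the following conditions holds:*

*a) $\big\|\int_{t\ne m}J(t-m)\,\mu(dt)\big\|_*<\mu(\{m\})$;*

*b) $m\notin\operatorname{supp}\mu$, and the Hessian of $\varphi_\mu$ at $m$ is positive definite.*

*In every other case, $\omega_\mu(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.*

**Corollary 2.2** *Let $q\ge2$ and $\sigma>0$. Assume that on some ball centred at $m$, $\mu$ has a density $\asymp\|t-m\|^{\sigma-d}$. Then, as $\varepsilon\to0$,*
$$\omega_\mu(\varepsilon)\asymp\begin{cases}\varepsilon^{1/(1+\sigma)}&\text{if }\sigma<1,\\ \varepsilon^{1/2}/\log(1/\varepsilon)&\text{if }\sigma=1,\\ \varepsilon^{\sigma/(1+\sigma)}&\text{if }\sigma>1.\end{cases}$$
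*In particular, $\omega_\mu(\varepsilon)\asymp\varepsilon^{d/(d+1)}$ if the density is bounded above and below near $m$.*

We turn to the worst case. Let
$$\tau(\mu)=\min_{\|u\|=1}\int_{t\ne m}\frac{\operatorname{dist}(u,\mathbb R(t-m))^{\bar q}}{(1+\|t-m\|)^{\bar q-1}}\,\mu(dt).$$

**Theorem 2.2** *Let $1<q<\infty$.*

*i) If no line carries $\mu$, then $\tau(\mu)>0$, and for all $\nu\in\mathcal P_d$ and $m'\in\mathcal M(\nu)$,*
$$\min(1,\|m'-m(\mu)\|)^{\bar q}\le\frac{C}{\tau(\mu)}\,\min\Big(\pi(\mu,\nu),\ \sup_{B(m(\mu),1)}|\varphi_\mu-\varphi_\nu|\Big),$$
*where $C$ depends on $q$ only.*

*ii) Let $e=e_2$ if $q\ge2$ and $e=e_1+e_2$ if $q<2$. The measure $\mu_0=\frac14(\delta_0+\delta_{e_1}+\delta_e+\delta_{-e})$ has median $0$, and $\omega_{\mu_0}(\varepsilon)\asymp\varepsilon^{1/\bar q}$ as $\varepsilon\to0$.*

**Remark 2.1** For $q=2$, the upper bound in i) is essentially that of [2], with a weaker hypothesis. For $q>2$ and $\gamma<1$, the measure $\mu_0$ satisfies the hypothesis $H(\mu_0,\gamma)$ of [2], since $e_1,e_2,-e_2$ are not collinear. By ii), no bound of order $1/2$ holds at $\mu_0$. One can also check from (3.1) below that, for $0<s<1$, the measure $\mu_0+\frac14s^{q-1}(\delta_{se_1}-\delta_0)$ has median $se_1$, although its distance to $\mu_0$ is at most $s^q/4$.

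The gap is in Lemma 3.1 of [2], where positivity of a Hessian is inferred from strict convexity. The constant $K(\mu_0,\gamma)$ defined there is in fact zero.

**Theorem 2.3** *Let $1<q<2$ and $q_*=2d/(d+1)$. Assume that $\mu$ has a bounded, compactly supported density which is bounded away from zero near $m(\mu)$. Then, as $\varepsilon\to0$,*
$$\omega_\mu(\varepsilon)\asymp\begin{cases}\varepsilon^{d/(d+1)}&\text{if }q>q_*,\\ \varepsilon^{d/(d+1)}\,(\log(1/\varepsilon))^{1/(d+1)}&\text{if }q=q_*,\\ \varepsilon^{q/2}&\text{if }q<q_*.\end{cases}$$

**Remark 2.2** For these measures $G_\mu(s)\ge cs$, by (3.6) below, and $R_\mu(z)\ge cz^{1/d}$. Hence $\Psi_\mu^{-1}(\varepsilon)=O(\varepsilon^{d/(d+1)})$. So for each $q<2$, the upper bound of Theorem 2.1 fails when $d$ is large. The restriction $q\ge2$ cannot be relaxed.

### 2.2 Estimation of the conditional L₁-median

Let $(X,Y)$ take values in $\mathbb R^p\times\mathbb R^d$, let $|\cdot|$ be a norm on $\mathbb R^p$, and let $\mathcal C\subset\mathbb R^p$ be compact. Write $\mu_x$ for the law of $Y$ given $X=x$. From copies $(X_i,Y_i)$ of $(X,Y)$, a kernel $K$ and bandwidths $h_n$, form
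$$\mu_x^n=\frac{\sum_{i=1}^nW_i(x)\,\delta_{Y_i}}{\sum_{i=1}^nW_i(x)},\qquad W_i(x)=K\Big(\frac{x-X_i}{h_n}\Big).$$
Our assumptions are the following.

**(A1)** No $\mu_x$ with $x\in\mathcal C$ is carried by a line.

**(A2)** The sequence $(X_i,Y_i)$ is strictly stationary. It is either geometrically $\phi$-mixing, and we put $\ell_n=1$, or geometrically $\alpha$-mixing, and we put $\ell_n=\log n$ (see [4] for definitions).

**(A3)** $X$ has a density that is bounded away from zero on a neighbourhood of $\mathcal C$.

**(A4)** $M(\theta)=\sup\{\pi(\mu_x,\mu_{x'}):x\in\mathcal C,\ |x-x'|\le\theta\}$ tends to 0 with $\theta$.

**(A5)** $K$ is a Hölder continuous probability density, and $\int e^{|t|}K(t)\,dt<\infty$.

**(A6)** $h_n\to0$ and $nh_n^p/(\log n)^5\to\infty$.

**Theorem 2.4** *Assume* **(A1)–(A6)** *and let $\xi>0$. For a suitable constant $A$, put*
$$v_n=\Big(\frac{\ell_n\log n}{nh_n^p}\Big)^{1/2},\qquad b_n=M\big(Ah_n\log(1/h_n)\big)+h_n^\xi .$$
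*Let $m_x^n$ be any element of $\mathcal M(\mu_x^n)$, and let $E_n=\sup_{x\in\mathcal C}\|m_x^n-m(\mu_x)\|$. With probability 1:*

*i) $E_n=O\big(v_n^{1/(\bar q-1)}+b_n^{1/\bar q}\big)$;*

*ii) $E_n=O\big(v_n+b_n^{d/(d+1)}\big)$, provided that $q\ge2$ and the $\mu_x$, $x\in\mathcal C$, have densities with a common upper bound.*

*If $K$ has compact support, one may take $b_n=M(Ah_n)$.*

**Remark 2.3** For $q=2$, Theorem 2.2 of [2] gives the rate $h_n^\xi+(nh_n^p)^{-1/4}+M(h_n^\lambda)^{1/2}$, for any $\xi>0$ and $0<\lambda<1$. Part i) improves on it, since $v_n=o((nh_n^p)^{-1/4})$ by (A6). We make no minimax claim for these rates.

## 3 Proofs

In Sections 3.1 to 3.3 we translate $\mu$ so that $m=0$, and we drop the index $\mu$ from $G,R,V,\Psi,\omega$. The positive constants $c,C$ may change from line to line.

### 3.1 Proof of Theorem 2.1

All constants in this section depend on $q$ only. Put $f_a(t)=\|t-a\|-\|t\|$. Then $|f_a|\le\|a\|$, $\varphi_\nu(a)=\int f_a\,d\nu$, and $\varphi_\mu\ge0$. For $\|u\|=1$, convexity and dominated convergence give
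$$\inf_{s>0}\frac{\varphi_\mu(su)}s=\lim_{s\downarrow0}\frac{\varphi_\mu(su)}s=\mu(\{0\})-\Big\langle\int_{t\ne0}J\,d\mu,\ u\Big\rangle. \tag{3.1}$$
Thus $0$ is a median exactly when $\|\int_{t\neq0}J\,d\mu\|_*\le\mu(\{0\})$, which is Kemperman's criterion [6]. We can therefore choose $J(0)$ with $\|J(0)\|_*\le1$ and $\int J\,d\mu=0$. The function
$$D(t,a)=f_a(t)+\langle J(t),a\rangle$$
is convex in $a$, and
$$0\le D(t,a)\le2\|a\|,\qquad \varphi_\mu(a)=\int D(t,a)\,\mu(dt).$$
For $t\ne0$, $\theta=t/\|t\|$ and $\|u\|=1$, we also set
$$k(t,u)=\sum_i|\theta_i|^{q-2}\big(u_i-\langle J(\theta),u\rangle\theta_i\big)^2\qquad(q\ge2).$$
This quantity is positive when no coordinate of $t$ vanishes and $t\notin\mathbb Ru$. Finally, let $\kappa=(\min(2,q)-1)/2\in\,]0,1/2]$.

The theorem rests on four lemmas, which are proved after it. The first is a local form of the classical uniform convexity and smoothness of $l_q$ (see Hanner [5]).

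**Lemma 3.1** *Let $t\ne0$ and $a=su$, with $s>0$ and $\|u\|=1$.*

*i) If $s\le\|t\|/2$ and $|\lambda|\le1$, then $D(t,\lambda a)\le C|\lambda|^{\min(2,q)}D(t,a)$.*

*ii) $D(t,a)\ge c\,s^{\bar q}\operatorname{dist}(u,\mathbb Rt)^{\bar q}\,(\|t\|+s)^{1-\bar q}$.*

*iii) If $q\ge2$, then $\|J(t)-J(t-a)\|_*\le Cs/\|t\|$ for $t\ne a$, and*
$$c\,k(t,u)\,\frac{s^2}{\|t\|+s}\le D(t,a)\le C\,\frac{s^2}{\|t\|+s}.$$

**Lemma 3.2** *For $s,\lambda\in\,]0,1]$, we have $\Psi(\lambda s)\le C\lambda^\kappa\Psi(s)$.*

**Lemma 3.3** *Let $\|a\|=s\in\,]0,1]$, and let $\nu\in\mathcal P_d$ satisfy $\int f_a\,d\nu\le sG(s)/2$. Then $sG(s)\le6\pi(\mu,\nu)$. If $q\ge2$, then also $\Psi(s)\le C\pi(\mu,\nu)$.*

**Lemma 3.4** *For each $s\in\,]0,1]$, there are $\nu\in\mathcal P_d$ and $m'\in\mathcal M(\nu)$ with $\pi(\mu,\nu)\le2\Psi(s)$ and $\|m'\|\ge cs$.*

**Proof of Theorem 2.1** By Lemma 3.2, for each $A\ge1$ there is $\lambda>0$, depending on $A$ and $q$ only, such that $\Psi(s)\le A\varepsilon$ implies $\Psi(\lambda s)\le\varepsilon$. Hence
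$$\Psi^{-1}(A\varepsilon)\le\lambda^{-1}\Psi^{-1}(\varepsilon)\qquad\text{for all }\varepsilon>0. \tag{3.2}$$
Lemma 3.4 gives $\omega(\varepsilon)\ge c\Psi^{-1}(\varepsilon/2)$, and the lower bound follows from (3.2).

Now let $\pi(\mu,\nu)\le\varepsilon$ and $0\ne m'\in\mathcal M(\nu)$. Put $s=\min(1,\|m'\|)$ and $a=sm'/\|m'\|$. Since $a$ lies on the segment $[0,m']$, convexity yields
$$\int f_a\,d\nu=\varphi_\nu(a)\le\varphi_\nu(0)=0. \tag{3.3}$$
For $q\ge2$, Lemma 3.3 gives $\Psi(s)\le C\varepsilon$. So $\omega(\varepsilon)\le\Psi^{-1}(C\varepsilon)$, and (3.2) completes the proof. □

**Proof of Lemma 3.1** By homogeneity, assume $\|t\|=1$. Let $\psi(x,y)=(|x|+|y|)^{q-2}y^2$, with $\psi(0,0)=0$. For real $x,y$,
$$|x-y|^q-|x|^q+q\operatorname{sgn}(x)|x|^{q-1}y\ \asymp\ \psi(x,y).$$
Indeed, both sides are equal if $x=0$. Otherwise we may take $x=1$. The ratio is then continuous and positive for $y\ne0$, with finite positive limits at $0$ and $\pm\infty$. Note also that for $|\lambda|\le1$,
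$$|\lambda|^{\bar q}\,\psi(x,y)\le\psi(x,\lambda y)\le|\lambda|^{\min(2,q)}\,\psi(x,y).$$

Suppose first that $s\le1/2$. Put $\beta=\langle J(t),a\rangle$, $v=a-\beta t$ and $\eta=1/(1-\beta)\in[2/3,2]$. Then $\langle J(t),v\rangle=0$ and $\|v\|\le1$, so $1\le\|t-\eta v\|\le3$. Since $t-a=(1-\beta)(t-\eta v)$, we get
$$D(t,a)=(1-\beta)(\|t-\eta v\|-1)\asymp\|t-\eta v\|^q-1 .$$
Apply the scalar estimate to each coordinate. The linear terms sum to zero, and so
$$D(t,a)\asymp\sum_i\psi(t_i,\eta v_i)\asymp\sum_i\psi(t_i,v_i). \tag{3.4}$$
As $v$ is linear in $a$, this proves i).

If $q\ge2$, the last sum in (3.4) is at least $\|v\|^q$, and also at least $s^2k(t,u)$. If $q<2$, Hölder's inequality gives
$$\|v\|^q\le\Big(\sum_i\psi(t_i,v_i)\Big)^{q/2}\Big(\sum_i(|t_i|+|v_i|)^q\Big)^{1-q/2},$$
so the sum is at least $2^{q-2}\|v\|^2$. Since $\|v\|\ge s\operatorname{dist}(u,\mathbb Rt)$, the lower bounds in ii) and iii) hold for $s\le1/2$. They extend to $s>1/2$, because $D(t,su)/s$ is non-decreasing in $s$ while $s/(1+s)$ stays in $[1/3,1]$.

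Finally, let $q\ge2$. For unit vectors $x,y$ we have
$$|J_i(x)-J_i(y)|\le(q-1)(|x_i|+|y_i|)^{q-2}|x_i-y_i|,$$
whence $\|J(x)-J(y)\|_*\le(q-1)2^{q-2}\|x-y\|$ by Hölder's inequality. The unit vectors $t$ and $(t-a)/\|t-a\|$ are at distance at most $2s$, which gives the bound on $J$ in iii). It follows that
$$D(t,a)=\int_0^1\langle J(t)-J(t-za),a\rangle\,dz\le Cs^2.$$
Together with $D(t,a)\le2s$, this is the upper bound in iii). □

**Proof of Lemma 3.2** Choose $a$ with $\|a\|=s$ and $\varphi_\mu(a)=sG(s)$. Put $B_\lambda=B(0,2\sqrt\lambda\,s)$ and $N=\mu(B_\lambda)$. For $t\notin B_\lambda$, Lemma 3.1 i) and convexity give
$$D(t,\pm\lambda a)\le C\lambda^{\min(2,q)/2}D(t,\sqrt\lambda\,a)\le C\lambda^{1+\kappa}D(t,a).$$
Therefore, for some constant $C_1$,
$$\int_{B_\lambda^c}D(t,\pm\lambda a)\,\mu(dt)\le C_1\lambda^{1+\kappa}sG(s). \tag{3.5}$$
Moreover $D(t,\lambda a)+D(t,-\lambda a)=f_{\lambda a}(t)+f_{-\lambda a}(t)\le2\lambda s$ for all $t$. Averaging over the two signs, we obtain
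$$G(\lambda s)\le N+C_1\lambda^\kappa G(s).$$

If $N\ge G(\lambda s)/4$, then $R\le2\sqrt\lambda\,s$ on $]0,G(\lambda s)/4]$. Hence $V(G(\lambda s)/4)\le\sqrt\lambda\,sG(s)/2$.

If $N<G(\lambda s)/4$, then $0<G(\lambda s)\le\min(1,2C_1\lambda^\kappa)G(s)$. Convexity of $V$ then gives $V(G(\lambda s)/4)\le2C_1\lambda^\kappa V(G(s)/4)$.

In both cases $\lambda sG(\lambda s)\le\lambda sG(s)$, and the lemma follows since $\kappa\le1/2$. □

**Proof of Lemma 3.3** Write $G=G(s)$ and $\pi=\pi(\mu,\nu)$. By hypothesis, $sG/2\le\int f_a\,d(\mu-\nu)$. The BL-norm of $f_a$ is at most 3, which gives the first assertion.

Let $q\ge2$. Put $g=G/4$ and $r=R(g)\le1$. We may assume that $g>0$ and $r>0$, for otherwise $V(g)=0$. Define
$$\chi(t)=\min(1,\|t\|/r),\qquad \tilde f=(f_a+s)\chi-s .$$
Since $0\le f_a+s\le2s$, we have $|\tilde f|\le s$ and
$$0\le f_a(t)-\tilde f(t)\le\frac{2s}{r}\,(r-\|t\|)_+ .$$
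The function $\tilde f$ is Lipschitz. By Lemma 3.1 iii), at almost every $t$,
$$\|\nabla\tilde f(t)\|_*\le\frac{2s}r+\chi(t)\,\|J(t-a)-J(t)\|_*\le\frac{Cs}r .$$
So its BL-norm is at most $Cs/r$. Using $\tilde f\le f_a$ under $\nu$, we get
$$\frac{sG}2\le\int\tilde f\,d(\mu-\nu)+\int(f_a-\tilde f)\,d\mu\le\frac{Cs}r\,\pi+\frac{2s}r\int(r-\|t\|)_+\,\mu(dt).$$
Now $R$ is the quantile function of $\min(1,\|t\|)$ under $\mu$. The last integral therefore equals $\int_0^g(r-R(z))\,dz=rg-V(g)$. Multiplying by $r/s$, we find $2rg\le C\pi+2rg-2V(g)$, so that $V(g)\le C\pi$. □

**Proof of Lemma 3.4** Write $G=G(s)$, and take $a$ as in the proof of Lemma 3.2. If $G=0$, then $\nu=\mu$ and $m'=a$ will do. Assume $G>0$. Fix $\lambda\in\,]0,1/64]$ with $C_1\lambda^\kappa\le1/8$, and keep the notation $B_\lambda$, $N$. Note that $B_\lambda\subset B(0,s/4)$.

We shall choose a point $b$ with $\|b\|\ge\lambda s$ and a measure $\rho\le\mu$ of mass $|\rho|>0$, and set $\nu=\mu-\rho+|\rho|\delta_b$. For any such choice,
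$$\pi(\mu,\nu)\le\int\min(2,\|t-b\|)\,\rho(dt),\qquad \varphi_\nu(x)\ge\varphi_\mu(x)-2|\rho|\,\|x\|\ge-2|\rho|\,\|x\| .$$
It suffices to arrange that $\pi(\mu,\nu)\le2\Psi(s)$ and $\varphi_\nu(b)\le-|\rho|\,\|b\|/2$. Indeed, every median $m'$ of $\nu$ then satisfies $\|m'\|\ge\|b\|/4\ge\lambda s/4$.

*Case 1: $N\ge G$.* Take $b=a$ and $\rho=(G/N)\,\mu|_{B_\lambda}$, so that $|\rho|=G$. Then $\pi(\mu,\nu)\le5sG/4$. On $B_\lambda$ we have $f_a(t)\ge s-2\|t\|\ge s/2$. Hence
$$\varphi_\nu(a)=sG-\int f_a\,d\rho-sG\le-sG/2 .$$

*Case 2: $N<G$.* Let $\rho$ be the part of $\mu$ of mass $\max(N,G/4)$ that lies nearest to $0$. That is, $\rho$ is the restriction of $\mu$ to an open ball centred at $0$, plus a fraction of its restriction to the boundary sphere. Then $\rho$ agrees with $\mu$ on $B_\lambda$. Take $b=\pm\lambda a$, with the sign chosen so that $\langle\int J\,d\rho,b\rangle\le0$. We have
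$$\int\min(1,\|t\|)\,\rho(dt)=V(|\rho|)\le V(N)+V(G/4)\le sG/4+V(G/4).$$
Therefore $\pi(\mu,\nu)\le\lambda sG+2V(|\rho|)\le2\Psi(s)$. Next, $\int J\,d\mu=0$ and (3.5) give
$$\int f_b\,d(\mu-\rho)=\int D(t,b)\,(\mu-\rho)(dt)+\Big\langle\int J\,d\rho,\ b\Big\rangle\le\frac{\lambda sG}8\le\frac{|\rho|\,\|b\|}2 .$$
Adding $|\rho|f_b(b)=-|\rho|\,\|b\|$, we obtain $\varphi_\nu(b)\le-|\rho|\,\|b\|/2$. □

### 3.2 Proofs of the corollaries and of Theorem 2.2

**Proof of Corollary 2.1** By Theorem 2.1, it is enough to show that $\Psi(s)\ge cs$ under a) or b), and that $\Psi(s)=o(s)$ otherwise. Taking the infimum over $u$ in (3.1), we get
$$G(0+)=\mu(\{0\})-\Big\|\int_{t\ne0}J\,d\mu\Big\|_* .$$
So a) means that $G(0+)>0$, and then $\Psi(s)\ge G(0+)s$.

If $0\notin\operatorname{supp}\mu$, then $R$ is bounded away from zero, so $\Psi\asymp G$. Also, $\varphi_\mu$ is of class $C^2$ near $0$, because $q\ge2$. If $H$ is its Hessian at $0$, then $G(s)/s\to\frac12\min_{\|u\|=1}u^THu$. This settles the case $0\notin\operatorname{supp}\mu$.

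There remains the case $0\in\operatorname{supp}\mu$ and $G(0+)=0$. Here $sG(s)=o(s)$. Put $r=R(G(s)/4)$, with $r=0$ if $G(s)=0$. Then $r\to0$ as $s\to0$. If $r=0$, then $V(G(s)/4)=0$. If $r>0$, then $\mu(\|t\|<r)\le G(s)/4$, and Lemma 3.1 iii) gives
$$sG(s)\le2s\,\frac{G(s)}4+Cs^2\int_{\|t\|\ge r}\frac{\mu(dt)}{\|t\|}.$$
Consequently
$$V(G(s)/4)\le\frac{rG(s)}4\le Cs\int_{\|t\|\ge r}\frac r{\|t\|}\,\mu(dt),$$
which is $o(s)$ by dominated convergence. □

**Proof of Corollary 2.2** The function $k(t,u)$ depends on $t$ only through $t/\|t\|$. Its average over directions is continuous and positive in $u$, hence bounded below. Lemma 3.1 iii) and polar coordinates therefore give
$$G(s)\asymp s\int_0^1\frac{r^{\sigma-1}}{r+s}\,dr\qquad(s\to0).$$
This is of order $s^\sigma$, $s\log(1/s)$ or $s$, according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. Since $V(g)\asymp g^{1+1/\sigma}$ for small $g$, the corresponding orders of $\Psi(s)$ are $s^{1+\sigma}$, $s^2\log^2(1/s)$ and $s^{1+1/\sigma}$. Now apply Theorem 2.1. □

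**Proof of Theorem 2.2** i) The integral defining $\tau(\mu)$ is continuous in $u$. It vanishes only if the line $\mathbb Ru$ carries $\mu$. Hence $\tau(\mu)>0$. By Lemma 3.1 ii),
$$G(s)\ge c\,\tau(\mu)\,s^{\bar q-1},\qquad0<s\le1, \tag{3.6}$$
with $c$ depending on $q$ only. Take $s$ and $a$ as in (3.3). Lemma 3.3 gives $sG(s)\le6\pi(\mu,\nu)$. In the original coordinates, (3.3) reads $\varphi_\nu(m+a)\le\varphi_\nu(m)$, so we also have $sG(s)\le2\sup_{B(m,1)}|\varphi_\mu-\varphi_\nu|$. Combine these bounds with (3.6).

ii) We have $\int_{t\ne0}J\,d\mu_0=e_1/4$, so $0$ is the median by (3.1). For $0<s\le1$,
$$\varphi_{\mu_0}(se_1)=\tfrac14\big(\|e-se_1\|+\|e+se_1\|-2\|e\|\big)\le Cs^{\bar q}.$$
For $q\ge2$, this holds because $\|e\pm se_1\|=(1+s^q)^{1/q}$. For $q<2$, it holds because $s\mapsto\|e+se_1\|$ is smooth near $0$. Since $R=0$ on $]0,1/4]$, we get $\Psi(s)=sG(s)\le Cs^{\bar q}$. The lower bound on $\omega$ follows from Theorem 2.1, and the upper bound from i). □

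### 3.3 Proof of Theorem 2.3

Constants may now depend on $q$, $d$ and $\mu$, and we take $J(0)=0$. For $t_i\ne0$, logarithmic differentiation gives
$$\|\nabla J_i(t)\|_*\le2|J_i(t)|/|t_i| . \tag{3.7}$$
Let $\beta=(q-1)/(2-q)$. For $L\ge2$, put
$$w(r)=L^{-1}\min(1,(Lr)^{-\beta}),\qquad I(L)=\int_0^1w(r)^2r^{d-2}\,dr .$$
The function $w$ is non-increasing and $\beta$-Lipschitz, and
$$(w(r)/r)^{q-1}=Lw(r)\qquad\text{for }r\ge1/L. \tag{3.8}$$
The inequality $2\beta>d-1$ is equivalent to $q>q_*$. In the three cases of the theorem, $I(L)$ is therefore of order $L^{-d-1}$, $L^{-d-1}\log L$ and $L^{-2/(2-q)}$. Choose respectively
$$L=\varepsilon^{-1/(d+1)},\qquad L=\big(\varepsilon^{-1}\log(1/\varepsilon)\big)^{1/(d+1)},\qquad L=\varepsilon^{-(2-q)/2}.$$
Then $I(L)\asymp\varepsilon$, and we must prove that $\omega(\varepsilon)\asymp L\varepsilon$.

*Upper bound.* Define
$$\tilde J_i(t)=\operatorname{sgn}(t_i)\min(|J_i(t)|,L|t_i|),\qquad \Delta_i(t)=L\,(2w(\|t\|)-|t_i|)_+ .$$
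Both functions have BL-norm at most $CL$; for $\tilde J_i$ this follows from (3.7). If $|J_i(t)|>L|t_i|$, then $|t_i|<w(\|t\|)$. In that case $|J_i(t)|\le Lw(\|t\|)$, by (3.8) if $\|t\|\ge1/L$ and trivially otherwise. Hence $|J_i-\tilde J_i|\le\Delta_i$ everywhere.

Let $t'\in\mathbb R^{d-1}$ be $t$ with its $i$-th coordinate removed, so that $w(\|t\|)\le w(\|t'\|)$. Since $\mu$ has a bounded density with compact support, for $\|b\|\le1$ we get
$$\int\Delta_i(t-b)\,\mu(dt)\le CL\int_{\|t'\|\le C}w(\|t'\|)^2\,dt'\le CL\,I(L).$$
If $\pi(\mu,\nu)\le\varepsilon$, the same integral under $\nu$ is larger by at most $CL\varepsilon$. It follows that
$$\Big|\int J_i(t-b)\,(\mu-\nu)(dt)\Big|\le CL(\varepsilon+I(L))\le CL\varepsilon .$$
Now $f_a(t)=-\int_0^1\langle J(t-za),a\rangle\,dz$. With $s$ and $a$ as in (3.3), inequality (3.6) gives
$$cs^2\le\int f_a\,d(\mu-\nu)\le CsL\varepsilon .$$
Thus $\omega(\varepsilon)\le CL\varepsilon$.

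*Lower bound.* Choose $r_0\le1$ and $c_0>0$ such that the density is at least $c_0$ on $B(0,2r_0)$. Let $\rho$ be $c_0$ times Lebesgue measure on the set
$$\{(t_1,t'):\ 1/L\le\|t'\|\le r_0,\ \ 0<t_1<w(\|t'\|)\}.$$
On this set $\|t\|\le2\|t'\|$, so $\rho\le\mu$. Let $\rho'$ be the reflection of $\rho$ in the hyperplane $t_1=0$, and put $\nu=\mu-\rho+\rho'$. For large $L$,
$$I':=\int_{1/L\le\|t'\|\le r_0}w(\|t'\|)^2\,dt'\asymp I(L)\asymp\varepsilon .$$
We have $\pi(\mu,\nu)\le\int2t_1\,d\rho=c_0I'$. This is at most $\varepsilon$ once $c_0$ is fixed small enough. Since $\int J_1\,d\mu=0$, identity (3.8) gives
$$\partial_1\varphi_\nu(0)=2\int J_1\,d\rho\ge cLI'\ge cL\varepsilon .$$

The density and the support of $\nu$ are bounded uniformly in $L$. By (3.7), $\|\nabla J_1(t)\|_*\le2|t_1|^{q-2}|t_2|^{1-q}$. Both exponents exceed $-1$, so $\nabla J_1$ is locally integrable. Hence $\partial_1\varphi_\nu(\alpha)=-\int J_1(t-\alpha)\,\nu(dt)$ is $C$-Lipschitz on $B(0,1)$. This derivative vanishes at $m(\nu)$, so $\|m(\nu)\|\ge\min(1,cL\varepsilon)$. As $L\varepsilon\to0$, the proof is complete. □

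### 3.4 Proof of Theorem 2.4

Constants may now depend on the model and on $\xi$, but not on $x$ or $n$. Write $m_x=m(\mu_x)$ and $\Lambda(x)=EW_1(x)$. Let
$$\bar\mu_x=E[W_1(x)\,\mu_{X_1}]/\Lambda(x).$$
By (A3) and (A6), $\Lambda(x)\ge ch_n^p\ge c/n$ on $\mathcal C$ for large $n$. Let $\mathcal F_n$ consist of the constant 1 and of the functions
$$y\mapsto f_a(y-m_{x'})/\|a\|,\qquad x'\in\mathcal C,\quad 1/n\le\|a\|\le1 .$$
They are all bounded by 1. We use two lemmas, proved below, both under (A1)–(A6).

**Lemma 3.5** *The map $x\mapsto m_x$ is continuous on $\mathcal C$, and $G_{\mu_x}(s)\ge cs^{\bar q-1}$ for $x\in\mathcal C$ and $0<s\le1$. Under the conditions of Theorem 2.4 ii), we also have $G_{\mu_x}(s)\ge cs$ and $\Psi_{\mu_x}(s)\ge cs^{1+1/d}$.*

**Lemma 3.6** *For large $n$, $\sup_{x\in\mathcal C}\pi(\bar\mu_x,\mu_x)\le Cb_n$. There is a constant $C_2$ such that with probability 1, for large $n$, all $x\in\mathcal C$ and all $f\in\mathcal F_n$,*
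$$\Big|\int f\,d(\mu_x^n-\bar\mu_x)\Big|\le C_2v_n .$$

**Proof of Theorem 2.4** Take $n$ large and $x\in\mathcal C$, and put $s=\min(1,\|m_x^n-m_x\|)$. Since $1/n\le v_n$, we may assume $s\ge1/n$. Let $a$ be the vector of norm $s$ in the direction of $m_x^n-m_x$. By (3.3) and Lemma 3.6,
$$\int f_a(y-m_x)\,\bar\mu_x(dy)\le C_2v_ns .$$
So either $G_{\mu_x}(s)\le2C_2v_n$, or Lemma 3.3 applies to the pair $(\mu_x,\bar\mu_x)$. In the second case $sG_{\mu_x}(s)\le Cb_n$, and also $\Psi_{\mu_x}(s)\le Cb_n$ if $q\ge2$. Lemma 3.5 turns this alternative into the two stated bounds for $s$. These bounds tend to 0, so the truncation at 1 eventually has no effect. □

**Proof of Lemma 3.5** Continuity follows from (A4) and Theorem 2.2 i). Let $\zeta(t,u)$ be $\operatorname{dist}(u,\mathbb Rt)^{\bar q}(1+\|t\|)^{1-\bar q}$ in the general case, and $k(t,u)/(1+\|t\|)$ in case ii). Set $\zeta(0,u)=0$. Then $\zeta$ is non-negative and lower semicontinuous. By (A4) and the portmanteau theorem, the function
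$$(x,u)\mapsto\int\zeta(t-m_x,u)\,\mu_x(dt)$$
is lower semicontinuous on the compact set $\mathcal C\times\{\|u\|=1\}$. It is positive, by (A1) in the general case and by absolute continuity in case ii). Hence it is bounded away from zero, and Lemma 3.1 gives the bounds on $G_{\mu_x}$. In case ii), the common bound on the densities gives $R_{\mu_x}(z)\ge cz^{1/d}$, and the bound on $\Psi_{\mu_x}$ follows. □

**Proof of Lemma 3.6** Let $\delta$ be the Hölder exponent of $K$. Being integrable and Hölder continuous, $K$ is bounded. It is at least $K(t)/2$ on a ball of radius $cK(t)^{1/\delta}$ around $t$. So (A5) gives $K(t)^{1+p/\delta}\le Ce^{-|t|}$, that is, $K(t)\le Ce^{-c|t|}$. For $\theta>0$, splitting according to whether $|X_1-x|\le\theta$ yields
$$\pi(\bar\mu_x,\mu_x)\le M(\theta)+Ch_n^{-p}\sup_{|t|>\theta/h_n}K(t).$$
Take $\theta=Ah_n\log(1/h_n)$ with $A$ large, or $\theta=Ah_n$ if $K$ has compact support. This proves the first assertion.

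For the second, we use Theorem 2 of Merlevède, Peligrad and Rio [7]. Let $(Z_i)$ be a stationary, geometrically $\alpha$-mixing sequence with $|Z_i-EZ_i|\le B$, and put $\Sigma=\operatorname{Var}Z_1+2\sum_{j>1}|\operatorname{Cov}(Z_1,Z_j)|$. The theorem states that for $n\ge2$ and $y>0$,
$$P\Big(\Big|\sum_{i=1}^n(Z_i-EZ_i)\Big|\ge y\Big)\le2\exp\Big(-\frac{c\,y^2}{n\Sigma+B^2+yB(\log n)^2}\Big),$$
where $c$ depends only on the mixing rate.

Take $Z_i=W_i(x)f(Y_i)$ with $f\in\mathcal F_n$. Then $|Z_i|\le C$ and $E|Z_i|\le\Lambda(x)$. The usual covariance inequalities [4] bound $|\operatorname{Cov}(Z_1,Z_{1+j})|$ by $C\phi(j)\Lambda(x)$ in the $\phi$-mixing case, and by $C\min(\Lambda(x),\alpha(j))$ in the $\alpha$-mixing case. Thus $\Sigma\le C\ell_n\Lambda(x)$.

Let $T\ge1$ and $y=Tn\Lambda(x)v_n$. For large $n$ we have
$$n\Lambda(x)\ge1,\qquad n\Lambda(x)v_n^2\ge c\,\ell_n\log n,\qquad n\Lambda(x)v_n\ge(\log n)^3,$$
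the last inequality by (A6). The probability above is therefore at most $2n^{-cT}$.

The points $m_{x'}$ lie in a bounded set. The function $f_a(y-m)/\|a\|$ is $Cn$-Lipschitz in $(m,a)$ on $\{\|a\|\ge1/n\}$, uniformly in $y$. Also, $W_i(\cdot)$ is $\delta$-Hölder with constant at most $Cn$. Hence there is a deterministic set of at most $n^{C}$ pairs $(x,f)$ which approximates $W_i(x)$ and $W_i(x)f(Y_i)$ within $n^{-2}$, for every pair and every sample. This error is negligible compared with $\Lambda(x)v_n\ge c/n$.

Choose $T$ large. By a union bound and the Borel–Cantelli lemma, with probability 1, for large $n$ and all $(x,f)\in\mathcal C\times\mathcal F_n$,
$$\Big|\frac1{n\Lambda(x)}\sum_{i=1}^nW_i(x)f(Y_i)-\int f\,d\bar\mu_x\Big|\le Cv_n .$$
For $f=1$, this shows that $\sum_iW_i(x)=n\Lambda(x)(1+O(v_n))$, uniformly on $\mathcal C$. Since $v_n\to0$, the measure $\mu_x^n$ is eventually well defined, and division gives the result. □
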